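\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{Random Committees Are Minimax Optimal for Byzantine Resilient Nonconvex Learning}
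\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Byzantine resilient learning, $m$ nodes each store $n$ i.i.d.~samples, and up to $q$ of the nodes are controlled by an adversary who knows the data. In this paper, we determine the dimension-free minimax rate for finding a stationary point of a smooth nonconvex population risk in this model, together with its dependence on the confidence level. Up to logarithmic factors in the error, no method improves on choosing a few nodes at random, trusting them, and discarding all the other data. For gradients of bounded variance and failure probability $\beta\in[3q/m,1/2]$, the optimal gradient norm is $\tilde\Theta((q/(\beta mn))^{1/4})$, and the exponent becomes $1/3$ under mean-squared smoothness. In particular, linear speedup is impossible when a constant fraction of the nodes is Byzantine. For $\beta<q/(3m)$ the optimal rate is only logarithmic in $n$. The lower bounds allow unlimited computation, communication and data reuse, and need only a data poisoning attack.
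\end{abstract}

\section{Introduction}
Distributed learning trains a single model from data held by many devices. Its statistical appeal is linear speedup: $m$ nodes with $n$ samples each should learn as well as one node with $mn$ samples. For smooth nonconvex problems, one pass of stochastic gradient descent (SGD) achieves this, reaching a gradient norm of order $(mn)^{-1/4}$ whatever the number of model parameters \cite{GL}.

Pooling data also exposes the server to nodes which it cannot trust. A Byzantine adversary controls some of the nodes, knows what the others hold, and sends arbitrary messages. The standard defense replaces the average of the nodes' gradients with a robust aggregate \cite{Blanchard}. Roberts and Smyth \cite{RS} showed that, given a suitable aggregation function, this method converges on the empirical risk at nearly the rate of SGD. The purpose of training, however, is to do well on the distribution that generated the data. This raises a basic question: how much of the other nodes' data can a server actually use, when the model is large and some nodes are Byzantine?

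In this paper, we answer this question for adversaries who know the local datasets. Consider the naive method which draws a committee of $s$ nodes at random and runs SGD on their data. It has error about $(sn)^{-1/4}$ if the committee happens to be honest, which has probability about $(1-q/m)^s$. We show that this trade-off between error and confidence is optimal among all methods, up to logarithmic factors in the error.

\paragraph{Related Work}
Our model, with finite i.i.d.~datasets known to the adversary, is that of \cite{CSX,Yin18,Yin19}. For nonconvex losses with sub-Gaussian gradients in $\R^d$, robust gradient descent reaches a gradient norm of $\tilde O(\sqrt{(q+d)/(mn)})$ \cite{Yin19}. This uses uniform convergence, and gives no information once $d>mn$. The lower bounds in \cite{Yin18,Yin19} come from mean estimation and decay as $n^{-1/2}$.

A second line of work lets honest nodes draw fresh samples, which the adversary cannot see in advance \cite{AELA,KHJ,Allouah}. There the dimension-free rate $((q+1)/(mn))^{1/4}$ is attainable in expectation \cite{KHJ,Allouah}. The closest lower bound to ours is that of Shi et al.~\cite{Shi}. It has the same order, but applies only to methods which see the messages through a worst-case robust aggregator.

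Without adversaries, the exponents $1/4$ and $1/3$ are optimal when one counts gradient evaluations \cite{Carmon,Arjevani}; see \cite{ChenReuse} for a recent second-order bound which permits sample reuse. We count only samples, as in the global oracle model that Foster et al.~\cite{Foster} study for convex problems. Generalization of particular Byzantine resilient algorithms is analyzed in \cite{Boudou}.

Finally, adversaries who see the data are known to be stronger than those who do not for mean testing \cite{CHLLN} and distribution learning \cite{LBK}. Blanc and Valiant \cite{BV} show that subsampling removes this advantage, at a cost which grows with the size of the data domain.

\paragraph{Contributions}
Our main result, Theorem~\ref{thm_main}, states that any method which beats the error of an honest committee of size $s$ by a polylogarithmic factor succeeds with probability less than $e^{-3qs/m}$. The committee itself succeeds with at least this probability. This gives the minimax rate for failure probabilities as small as $3q/m$, and for success probabilities exponentially small in $q$ (Corollary~\ref{cor_rate}). It also shows that a method which outputs several models needs exponentially many of them to do better (Corollary~\ref{cor_list}). Theorem~\ref{thm_threshold} completes the picture for failure probabilities below $q/(3m)$.

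The proof has two parts. We first show that a stationary point of modest accuracy can be made to encode an exponentially accurate solution of a stochastic feasibility problem. We then give a feasibility problem and an attack for which every answer amounts to a guess of exactly which members of a certain committee are Byzantine. Our results concern guarantees that hold in every dimension: the hard problems have exponentially large dimension in Theorem~\ref{thm_main}, and polynomial dimension in Theorem~\ref{thm_threshold}.

\paragraph{Structure}
Section~\ref{sec_model} sets out the problem and the committee method. The lower bound is proved in Section~\ref{sec_lower}, and the resulting minimax rates are derived in Section~\ref{sec_rate}. Section~\ref{sec_conclusion} lists some open questions.

\paragraph{Notation}
Norms are Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\sd(X):=(\E\|X-\E X\|^2)^{1/2}$ and $N:=mn$. The letters $c,C$ denote positive absolute constants which may change between occurrences, and $\tilde\Theta$ hides powers of $\log N$.

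\section{Problem \& Committee SGD} \label{sec_model}

\subsection{Byzantine Adversarial Model}
Each of $m$ nodes holds $n$ independent samples from an unknown distribution $\Omega$. Given a loss $f(w;z)$, continuously differentiable in $w\in\R^d$, the server seeks a point $\hat w$ at which
\[
F(w):=\E_{z\sim\Omega}[f(w;z)]
\]
has small gradient. Throughout, $1\le q<m/2$.

\begin{definition}[Byzantine Adversaries]
An adversary controls a set $B$ of at most $q$ nodes, fixed in advance. It sees all the datasets and may send any messages on behalf of $B$, but cannot predict the server's random choices. A \emph{method} is any randomized protocol. It may depend on $f$ and on all numerical parameters, but not on $\Omega$ or $B$.
\end{definition}

In particular, a method may ask every node for its entire dataset. We consider the two standard classes of nonconvex problems.

\begin{assumption} \label{ass_smooth}
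$F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. For all $w$, we have $\E[\nabla f(w;z)]=\nabla F(w)$ and $\E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Mean-Squared Smoothness] \label{ass_mss}
For all $w,w'$, we have $\E\|\nabla f(w;z)-\nabla f(w';z)\|^2\le L^2\|w-w'\|^2$.
\end{assumption}

We refer to Assumption~\ref{ass_smooth} alone as \emph{case (a)}, and to both assumptions together as \emph{case (b)}.

\begin{definition}[Minimax Error]
In either case, $\eps^*(\gamma)$ is the infimum of all $\eps$ with the following property. For every dimension and every loss, some method achieves $\Prob(\|\nabla F(\hat w)\|\le\eps)\ge\gamma$ against every adversary, for every $\Omega$ satisfying the assumptions.
\end{definition}

\subsection{Committee SGD Algorithm}
Algorithm~\ref{alg} makes no attempt to detect or filter Byzantine nodes. Its last two steps are a median version of the two-phase procedure of \cite{GL}, and serve only to control the sampling noise.

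\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require Committee size $s$.
\State Let $k_0=O(\log m)$ be the smallest odd integer with $2^{-k_0}+k_0e^{-k_0/8}\le 1/(2m)$. If $sn<2k_0$, return $\hat w=0$.
\State Draw $s$ distinct nodes uniformly at random. From their data, form $2k_0$ disjoint folds of size $n'=\lfloor sn/(2k_0)\rfloor$.
\State On each of the first $k_0$ folds, run the method of Theorem~\ref{thm_old} to get a candidate.
\State For each candidate, compute the norm of its average gradient on each remaining fold. Return the candidate for which the median of these norms is smallest.
\end{algorithmic}
\caption{Committee SGD}
\label{alg}
\end{algorithm}

\subsection{Existing Convergence Theory}
We use the following rates for honest data.

\begin{theorem}[\cite{GL} for (a), \cite{Spider,Page} for (b)] \label{thm_old}
Given $n'$ independent samples from $\Omega$, SGD in case (a) and variance-reduced SGD in case (b) return a point $w$ with
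\[
\E\|\nabla F(w)\|\le C\sqrt{\frac{L\Delta+\sigma^2}{n'}}+C\begin{cases}(L\Delta\sigma^2/n')^{1/4}&\text{in case (a),}\\ (L\Delta\sigma/n')^{1/3}&\text{in case (b).}\end{cases}
\]
\end{theorem}

Accordingly, for a committee size $s$ we define
\[
u:=\frac{qs}{m},\qquad
\eps_s:=\Big(\frac{L\Delta\sigma^2}{sn}\Big)^{1/4}\text{ in case (a)},\qquad
\eps_s:=\Big(\frac{L\Delta\sigma}{sn}\Big)^{1/3}\text{ in case (b)}.
\]
We work in the regime
\begin{equation} \label{eq_regime}
\sigma\sqrt{\frac{\max\{1,u\}}{sn}}\le\eps_s\le\sigma,
\end{equation}
which holds for all sufficiently large $n$. It says that $\eps_s$ lies below the noise level, and above the errors $\sigma/\sqrt{sn}$ and $\sigma\sqrt{q/N}$ that already arise in estimating a single gradient.

\begin{corollary} \label{cor_upper}
Suppose that $1\le s\le\lceil m/4\rceil$ and \eqref{eq_regime} holds. With probability at least $e^{-3u}$, Algorithm~\ref{alg} returns a point with $\|\nabla F(\hat w)\|\le C\eps_s\sqrt{\log m}$.
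\end{corollary}
\begin{proof}
In both cases, \eqref{eq_regime} gives $L\Delta/(sn)\le\eps_s^2$ and $\sigma^2/(sn)\le\eps_s^2$. If $sn<2k_0$, the claim follows from $\|\nabla F(0)\|^2\le2L\Delta$.

Otherwise, suppose first that the committee is honest. By Theorem~\ref{thm_old} and Markov's inequality, some candidate has gradient norm at most $C\eps_s\sqrt{k_0}$, except with probability $2^{-k_0}$. By the inequalities of Chebyshev and Hoeffding, every median is within $2\sigma/\sqrt{n'}$ of the true gradient norm, except with probability $k_0e^{-k_0/8}$. So an honest committee succeeds with probability at least $1-1/(2m)\ge e^{-0.6u}$. The committee is honest with probability at least $\prod_{i=0}^{s-1}(1-\frac{q}{m-i})\ge(1-\frac{4q}{3m})^s\ge e^{-2.2u}$.
\end{proof}

\section{New Lower Bound Analysis} \label{sec_lower}
We now show that Corollary~\ref{cor_upper} cannot be improved beyond logarithmic factors.

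\subsection{From Feasibility to Stationarity}
Let $\U$ be the unit ball of a Euclidean space of dimension $D_0$. We wish to locate an unknown nonempty compact set $V\subseteq\U$. A sample $v\sim Q$ reveals a nonempty compact set $S(v)\subseteq\U$, which depends measurably on $v$. Fix the absolute constants
\[
\theta:=\tfrac1{100},\quad C_0:=12\theta^{-3},\quad C_1:=C_0+2,\quad A:=12C_0,\quad \Lambda:=200C_1,\quad c_0:=2/\Lambda.
\]

\begin{assumption} \label{ass_sets}
There is $\zeta>0$ such that:
\begin{enumerate}
\item $\E[\dist(a,S(v))]\le\zeta$ for every $a\in V$.
\item If $(v',a)$ is a random pair with $a\in S(v')$, and the law of $v'$ is at most $\Lambda Q$, then $\dist(\E a,V)\le\sd(a)/\Lambda+\zeta$.
\end{enumerate}
\end{assumption}

Fix an integer $T\ge1$ and let $H:=1+\log T$. We will construct a loss with optimality gap $O(T)$ whose approximate stationary points locate $V$ to accuracy $O(2^{-T})$. The idea is to store one point $a$ at $T$ magnifications, each folded onto a sphere. For the folding we use random Fourier features \cite{RR}.

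\begin{lemma} \label{lem_features}
There is a smooth map $\psi$ from $\R^{D_0}$ to the unit sphere of $\R^{2M}$, with $M\le CTD_0^4$, such that:
\begin{enumerate}
\item $\psi$ is $2$-Lipschitz, and $\|\psi(a+h)-\psi(a)-\psi'(a)h\|\le\|h\|^2$.
\item If $\|h\|\le2^T$, then $|\ip{\psi(a)}{\psi(a+h)}|\le1-\min\{1,\|h\|^2\}/12$. Consequently, $\|\psi(a+h)-\psi(a)\|\ge\min\{1,\|h\|\}/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw independent standard Gaussian vectors $\omega_1,\ldots,\omega_M$ and set
\[
\psi(a):=M^{-1/2}\big(\cos\ip{\omega_i}{a},\sin\ip{\omega_i}{a}\big)_{i\le M}.
\]
Then $\ip{\psi(a)}{\psi(a+h)}=\mathcal K(h):=M^{-1}\sum_i\cos\ip{\omega_i}{h}$. For $M=\lceil CTD_0^4\rceil$, the following two events hold together with positive probability. First, the empirical second and fourth moment tensors of the $\omega_i$ are within $1/2$ of their means in Frobenius norm; this follows from Chebyshev's inequality and $\E\|\omega_i\|^8\le105D_0^4$. Second, $|\mathcal K(h)-e^{-\|h\|^2/2}|\le1/10$ on a $1/20$-net of the ball of radius $2^T$; this follows from Hoeffding's inequality, as the net can be taken of size $e^{O(TD_0)}$.

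The first event gives, for all $h$,
\[
\tfrac12\|h\|^2\le\frac1M\sum_i\ip{\omega_i}{h}^2\le\tfrac32\|h\|^2,\qquad \frac1M\sum_i\ip{\omega_i}{h}^4\le4\|h\|^4.
\]
By Taylor's theorem, this proves part 1 and shows that $0\le\mathcal K(h)\le1-\|h\|^2/4+\|h\|^4/6$ for $\|h\|\le1$. For $1\le\|h\|\le2^T$, the second event and Lipschitz continuity give $|\mathcal K(h)|\le e^{-1/2}+1/10+3/20<11/12$.
\end{proof}

Next we need a reward for filling the magnifications in order. This plays the role of the chain function in \cite{Carmon}, but it must be Lipschitz uniformly in $T$. The square-root weights are suggested by Bourgain's embedding of trees \cite{Bourgain}. Let $P:=T^2+2$, and for $\rho\in[0,P]^T$ define
\[
g(\rho):=\frac1{\sqrt H}\min_{0\le i\le T}g_i(\rho),\qquad g_i(\rho):=i+\sum_{t=i+1}^T\frac{\rho_t}{\sqrt{t-i}}.
\]
Then $0\le g\le T$, and $g$ is $1$-Lipschitz because $\sum_{t\le T}1/t\le H$.

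\begin{lemma} \label{lem_reward}
Let $\rho^*\in[0,P]^T$, and let $\tau$ be the last index with $\rho^*_\tau\ge1/2$, or $0$ if there is none. If $\tau<T$, there is a vector $\nu$ supported on $\{1,\ldots,\tau+1\}$, with $\|\nu\|\le1$, such that the following holds. For every $\rho\in[0,P]^T$ with $\|\rho-\rho^*\|\le1/4$ and all small enough $\lambda>0$,
\[
\rho+\lambda\nu\in[0,P]^T\quad\text{and}\quad g(\rho+\lambda\nu)\ge g(\rho)+\lambda/H.
\]
\end{lemma}
\begin{proof}
Let $t_0\le\tau$ be the last index with $\rho_{t_0}^*\ge P-1/2$, or $0$ if there is none. Set $\nu_t:=(H(\tau+2-t))^{-1/2}$ for $t_0<t\le\tau+1$, and $\nu_t:=0$ otherwise. Then $\|\nu\|\le1$, and small steps along $\nu$ stay in the box.

If $i<t_0$, then $g_i(\rho)\ge(P-1)/\sqrt T>T=g_T(\rho)$. If $i>\tau$, then $g_i(\rho)>g_\tau(\rho)$, because $\rho_t<1$ for all $t>\tau$. So the minimum is attained only at indices $t_0\le i\le\tau$. For these, the derivative of $g_i$ along $\nu$ is
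\[
\frac1{\sqrt H}\sum_{t=i+1}^{\tau+1}\frac1{\sqrt{(t-i)(\tau+2-t)}}\ge\frac1{\sqrt H},
\]
since each of the $\tau+1-i$ terms is at least $1/(\tau+1-i)$.
\end{proof}

Let $\kappa:=c_*/H$, where $c_*\le c_0$ is a small absolute constant fixed in the proof of Theorem~\ref{thm_reduction}. We require that
\begin{equation} \label{eq_zeta}
4P2^T\zeta\le\kappa.
\end{equation}
With $d:=2MT$ and $\psi_t(a):=\psi(\kappa2^ta)$, define
\[
y(a,\rho):=\big(\rho_t\psi_t(a)\big)_{t\le T}\in\R^d,\qquad Y:=\{y(a,\rho):a\in V,\ \rho\in[0,P]^T\}.
\]
For $x=(x_t)_{t\le T}\in\R^d$, let $\Pi_ax$ be the projection of $(\ip{x_t}{\psi_t(a)})_{t\le T}$ onto $[0,P]^T$. The map $\Pi_a$ is $1$-Lipschitz.

Each sample will pull the parameter towards a point $y(a,\rho)$ with $a\in S(v)$. The following technical lemma is what prevents these pulls from cancelling far from $Y$.

\begin{lemma} \label{lem_barycenter}
Suppose that Assumption~\ref{ass_sets} and \eqref{eq_zeta} hold. Let $(v',a,\rho)$ be random, with $a\in S(v')$, $\rho\in[0,P]^T$ and the law of $v'$ at most $\Lambda Q/2$. Put $y:=y(a,\rho)$ and $\bar y:=\E y$. If $y$ always lies in a fixed ball of radius $R_0$, then
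\[
\dist(\bar y,Y)\le R_0/4+C_0\big(\E\|\rho-\Pi_a\bar y\|^2\big)^{1/2}+\kappa.
\]
\end{lemma}
\begin{proof}
Call a level $t$ concentrated if $\kappa2^ta$ lies in some ball of radius $\theta$ with probability at least $1-\theta$. Level $1$ is concentrated, since $2\kappa\le\theta$. Let $\tau\le T$ be the last concentrated level.

\emph{Levels $t>\tau$.} Let $(\tilde a,\tilde\rho)$ be an independent copy of $(a,\rho)$, and write $\tilde\E$ for expectation over it. Put $\mathcal K:=\ip{\psi_t(a)}{\psi_t(\tilde a)}$. By Lemma~\ref{lem_features}, $\tilde\E|\mathcal K|\le1-\theta^3/12=1-1/C_0$ for every $a$. The Cauchy--Schwarz inequality and symmetry give
\[
\E\ip{\bar y_t}{\psi_t(a)}^2\le\E\big[\tilde\E|\mathcal K|\cdot\tilde\E[\tilde\rho_t^2|\mathcal K|]\big]\le(1-1/C_0)^2\,\E\rho_t^2.
\]
Projection onto $[0,P]$ does not increase absolute values, so
\[
C_0\big(\E(\rho-\Pi_a\bar y)_t^2\big)^{1/2}\ge(\E\rho_t^2)^{1/2}\ge\|\bar y_t\|.
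\]
Hence the blocks $(\bar y_t)_{t>\tau}$ have total norm at most $C_0(\E\|\rho-\Pi_a\bar y\|^2)^{1/2}$.

\emph{Levels $t\le\tau$.} Condition on the event that $\kappa2^\tau a$ lies in its ball of radius $\theta$, and write $\E'$ and $\sd'$ for the conditional quantities. Then $\|\bar y-\E'y\|\le2\theta R_0$, and the conditional law of $v'$ is at most $\Lambda Q$. Let $\bar a:=\E'a$. By Assumption~\ref{ass_sets}(2), there is $a^\circ\in V$ with $\|\bar a-a^\circ\|\le\theta\sd'(a)+\zeta$.

Put $\bar\rho_t:=\E'\rho_t$, $s_t:=\kappa2^t\sd'(a)\le\theta$ and $e_t:=\sd'(y_t)$, so that $\sum_te_t^2\le R_0^2$. As $\rho_t=\|y_t\|$, we have $\sd'(\rho_t)\le e_t$. Writing $\bar\rho_t\psi_t(a)=y_t-(\rho_t-\bar\rho_t)\psi_t(a)$ shows that $\bar\rho_t\sd'(\psi_t(a))\le2e_t$. Lemma~\ref{lem_features}, applied to two independent copies, gives $\sd'(\psi_t(a))\ge s_t/3$. Therefore $\bar\rho_ts_t\le6e_t$. Now
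\begin{align*}
\E'y_t-\bar\rho_t\psi_t(a^\circ)={}&\E'\big[(\rho_t-\bar\rho_t)(\psi_t(a)-\psi_t(\bar a))\big]\\
&+\bar\rho_t\big(\E'\psi_t(a)-\psi_t(\bar a)\big)+\bar\rho_t\big(\psi_t(\bar a)-\psi_t(a^\circ)\big).
\end{align*}
By part 1 of Lemma~\ref{lem_features}, this has norm at most
\[
2e_ts_t+\bar\rho_ts_t^2+2\bar\rho_t(\theta s_t+\kappa2^t\zeta)\le20\theta e_t+2P\kappa2^t\zeta.
\]
Over all $t\le\tau$ the total norm is at most $20\theta R_0+\kappa$, by \eqref{eq_zeta}. Since $22\theta\le1/4$, the point $y(a^\circ,(\bar\rho_1,\ldots,\bar\rho_\tau,0,\ldots,0))\in Y$ proves the claim.
\end{proof}

We can now define the loss associated with a compact set $S\subseteq\U$:
\begin{align}
h_S(x)&:=\min_{a\in S,\ \rho\in[0,P]^T}\Big\{A\sqrt{\kappa^2+\|x-y(a,\rho)\|^2}-g(\rho)\Big\}, \label{eq_h}\\
\phi_S(x)&:=\max_{x'\in\R^d}\Big\{h_S(x')-\frac A\kappa\|x'-x\|^2\Big\}. \notag
\end{align}
Each function of $x$ in \eqref{eq_h} is $A$-Lipschitz and $(A/\kappa)$-smooth. So $-h_S$ is $(A/\kappa)$-weakly convex, and $-\phi_S$ is a Moreau envelope of it. We use the following standard consequences \cite{DD,RW}. The maximizer $x'$ is unique and is a $2$-Lipschitz function of $x$. The gradient $\nabla\phi_S(x)=2A(x'-x)/\kappa$ is a convex combination of the vectors
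\begin{equation} \label{eq_pull}
A\,\frac{x'-y}{\ell},\qquad\text{where}\quad y=y(a,\rho),\quad\ell=\sqrt{\kappa^2+\|x'-y\|^2},
\end{equation}
and $(a,\rho)$ ranges over the minimizers defining $h_S(x')$. It follows that $\|x'-x\|\le\kappa$, and that
\begin{equation} \label{eq_phi}
\phi_S\text{ is $A$-Lipschitz and $(6A/\kappa)$-smooth},\qquad \phi_S\ge-T,\qquad\phi_S(0)\le2A\kappa\le T.
\end{equation}

Finally, let $\hat a(x)$ be the first component of a minimizer of $\|x-y(a,\rho)\|$ over $\U\times[0,P]^T$. This decoding map depends on neither $V$ nor $Q$. All minimizers and convex weights come from compact sets, and we choose them measurably \cite[Chapter 14]{RW}.

\begin{theorem} \label{thm_reduction}
Suppose that Assumption~\ref{ass_sets} and \eqref{eq_zeta} hold, and let $\Phi:=\E[\phi_{S(v)}]$. If $\|\nabla\Phi(x)\|\le\kappa$, then $\dist(\hat a(x),V)\le C2^{-T}$.
\end{theorem}
\begin{proof}
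In this proof, the constants $C$ do not depend on $c_*$. Draw $v\sim Q$, and then draw a minimizer $(a,\rho)$ according to the convex weights in \eqref{eq_pull}. Then
\begin{equation} \label{eq_grad}
\nabla\Phi(x)=A\,\E[(x'-y)/\ell].
\end{equation}
Let $y^*=y(a^*,\rho^*)$, with $a^*\in V$, be a nearest point of $Y$ to $x$, and let $R:=\|x-y^*\|$.

\emph{Step 1: consequences of minimality.} Call $v$ good if $\dist(a^*,S(v))\le\zeta/\kappa$. By Assumption~\ref{ass_sets}(1), this has probability at least $1-\kappa$. The map $y(\cdot,\rho^*)$ is $4P\kappa2^T$-Lipschitz, so for good $v$ there is $a'\in S(v)$ with $\|y(a',\rho^*)-y^*\|\le\kappa$. We compare $(a,\rho)$ with $(a',\rho^*)$ in \eqref{eq_h}, using $\|\rho-\rho^*\|\le\|y-y^*\|\le\ell+\kappa+R$. This gives $A\ell\le A(R+3\kappa)+\ell+\kappa+R$, and so
\begin{equation} \label{eq_ell}
\ell\le\tfrac32(R+3\kappa)\qquad\text{for good }v.
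\end{equation}

For any $v$, consider moving $\rho$ in the direction $\Pi_ax'-\rho$. By the optimality condition for a projection, $A\ell$ decreases at rate at least $A\|\Pi_ax'-\rho\|^2/\ell$. Meanwhile $g$ changes at rate at most $\|\Pi_ax'-\rho\|$. Hence $\|\rho-\Pi_ax'\|\le\ell/A$.

Now reweight our distribution by any density which is at most $\Lambda/2$ and is supported on $\{\ell\le\ell_0\}$, for some $\ell_0$. Let $\bar y$ be the new mean of $y$. Then $\|y-x\|\le\ell_0+\kappa$ and $\|\rho-\Pi_a\bar y\|\le\ell_0/A+\kappa+\|x-\bar y\|$. Lemma~\ref{lem_barycenter} gives
\begin{equation} \label{eq_key}
R\le\|x-\bar y\|+\dist(\bar y,Y)\le\ell_0/3+C_1\big(\|x-\bar y\|+\kappa\big).
\end{equation}

\emph{Step 2: $R\le\kappa/c_0$.} Suppose instead that $\kappa<c_0R$. Recall that $C_1c_0=1/100$, and let $c_1:=1/(4C_1)$. If $\Prob(\ell\le c_1R)\ge c_0$, we may condition on this event. Then $\|x-\bar y\|\le c_1R+\kappa$, and \eqref{eq_key} gives $R\le R/12+R/4+R/50$, which is false.

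Together with \eqref{eq_ell}, this shows that the event $\mathcal G:=\{c_1R<\ell\le2R\}$ has probability at least $1-2c_0$. Let $\omega:=\mathbf 1_{\mathcal G}R/\ell$. Then $\E\omega\ge1/4$, and the density $\omega/\E\omega$ is at most $16C_1\le\Lambda/2$. By \eqref{eq_grad},
\[
\|\E[\omega(x'-y)]\|\le R(\kappa/A+2c_0)\le3c_0R.
\]
So under this reweighting $\|x-\bar y\|\le12c_0R+\kappa$. Now \eqref{eq_key} gives $R\le2R/3+14R/100$, which is again false.

\emph{Step 3: $\rho_T^*\ge1/2$.} We first record an observation. If $\rho_t^*\ge1/2$ and $\|y(a,\rho)-y^*\|\le e<1/12$, then $\|\psi_t(a)-\psi_t(a^*)\|\le4e$. By Lemma~\ref{lem_features}, it follows that
\begin{equation} \label{eq_pin}
\kappa2^t\|a-a^*\|\le12e.
\end{equation}

Suppose that $\rho^*_T<1/2$, and take $\tau$ and $\nu$ from Lemma~\ref{lem_reward}. For good $v$, Step 2 and \eqref{eq_ell} give $\|y-y^*\|\le C\kappa$, which is below $1/12$ for small $c_*$. Then $\|\psi_t(a)-\psi_t(a^*)\|\le C\kappa$ for all $t\le\tau+1$. This follows from \eqref{eq_pin} if $\tau\ge1$, and from $\|a-a^*\|\le2$ if $\tau=0$. Hence $\|y(a,\nu)-y(a^*,\nu)\|\le C\kappa$.

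Moving $\rho$ along $\nu$ cannot decrease the objective in \eqref{eq_h}. So, for good $v$, Lemma~\ref{lem_reward} gives $A\ip{x'-y}{y(a,\nu)}/\ell\le-1/H$. Taking expectations,
\[
\ip{\nabla\Phi(x)}{y(a^*,\nu)}\le-(1-\kappa)/H+C\kappa<-\kappa,
\]
provided that $c_*$ is small enough. As $\|y(a^*,\nu)\|\le1$, this contradicts $\|\nabla\Phi(x)\|\le\kappa$.

\emph{Step 4: decoding.} The point $y(a,\rho)$ which defines $\hat a(x)$ is within $2R\le2\kappa/c_0$ of $y^*$. For small $c_*$, \eqref{eq_pin} with $t=T$ gives $\|\hat a(x)-a^*\|\le(24/c_0)2^{-T}$.
\end{proof}

\subsection{The Hard Problem and the Attack}
Fix $\eta:=\Lambda^{-3/2}/160$, integers $J,D\ge1$ and a probability $p\in(0,1]$. The unknown parameter $\mu$ consists of $J$ blocks $\mu_j\in\R^D$. We call it \emph{regular} if $3/4\le\|\mu_j\|\le2$ for all $j$.

A sample $z=(b,v)\sim\Omega_\mu$ is generated as follows. With probability $1-p$, we set $b=0$ and $v=0$. Otherwise $b=1$, and the sample is called \emph{active}. In this case, independently for each block $j$,
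\[
v_j=\begin{cases}0&\text{with probability }\eta^2,\\ \mu_j+\eta\xi_j,\quad\xi_j\sim\mathcal N(0,I/D),&\text{otherwise.}\end{cases}
\]
Making informative samples rare is the device used in \cite{Arjevani} to introduce variance.

We give points $a=(a_1,\ldots,a_J)\in(\R^D)^J$ the norm $(J^{-1}\sum_j\|a_j\|^2)^{1/2}$, and define
\begin{align*}
V_\mu&:=\{a:\ \|a_j\|\le1\text{ and }\ip{a_j}{\mu_j}=\tfrac14\text{ for all }j\},\\
S(v)&:=\{a:\ \|a_j\|\le1\text{ for all }j,\text{ and }\ip{a_j}{v_j}=\tfrac14\text{ whenever }\|v_j\|\ge\tfrac12\}.
\end{align*}

\begin{lemma} \label{lem_sets}
Let $\mu$ be regular, and let $Q$ be the law of $v$ for an active sample. Then Assumption~\ref{ass_sets} holds with $V=V_\mu$ and $\zeta=8/\sqrt D$.
\end{lemma}
\begin{proof}
Suppose that $\|x\|\le1$, $\|h\|\ge1/2$ and $\ip xh=1/4+e$. Moving $x$ a fraction at most $4|e|$ of the way to one of $\pm h/\|h\|$ makes the inner product equal to $1/4$. So a residual $e$ can be removed by moving a distance at most $8|e|$ within the unit ball. For $a\in V_\mu$, this gives
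\[
\E[\dist(a,S(v))^2]\le\frac{64}J\sum_j\eta^2\,\E\ip{a_j}{\xi_j}^2\le\frac{64}D,
\]
which proves part 1.

For part 2, fix $j$. Let $\bar a_j:=\E a_j$ and $e:=\ip{\bar a_j}{\mu_j}-1/4$. Let $U$ be the event $\|v'_j\|\ge1/2$, and put $\chi:=(v_j'-\mu_j)\mathbf 1_U$. Since the law of $v'$ is at most $\Lambda Q$,
\[
\Prob(U^c)\le17\Lambda\eta^2,\qquad\E\|\chi\|^2\le\Lambda\eta^2,\qquad\E\ip{\bar a_j}{\chi}^2\le\Lambda\eta^2/D,
\]
where the first bound uses $\Prob(\eta\|\xi_j\|>1/4)\le16\eta^2$. On $U$ we have $\ip{a_j}{v_j'}=1/4$, so
\[
e=\E\big[\mathbf 1_{U^c}(e+\ip{a_j-\bar a_j}{\mu_j})\big]-\E\ip{a_j-\bar a_j}{\chi}-\E\ip{\bar a_j}{\chi}.
\]
The Cauchy--Schwarz inequality gives $|e|\le|e|/2+\eta\sqrt\Lambda\,(10\sd(a_j)+D^{-1/2})$. By the choice of $\eta$, we get $8|e|\le\sd(a_j)/\Lambda+D^{-1/2}$. Taking the root mean square over $j$ completes the proof.
\end{proof}

\paragraph{The attack}
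Call a node active if it holds an active sample. An honest node is active with probability $\pi:=1-(1-p)^n$. We analyze the following random experiment.
\begin{enumerate}
\item Draw the blocks $\mu_j\sim\mathcal N(0,I/D)$ independently. Independently, draw $B$ among the sets of at most $q$ nodes, with probability proportional to $\pi^{|B|}$.
\item Each honest node receives $n$ independent samples from $\Omega_\mu$.
\item The adversary draws $\mu'$ from the posterior distribution of $\mu$ given the honest data. Independently for each node in $B$, it draws $n$ samples from $\Omega_{\mu'}$, conditioned on the node being active. These nodes then follow the protocol faithfully.
\end{enumerate}

Let $Z$ denote the resulting $m$ datasets. The output of any method is a function of $Z$ and of independent randomness. Two properties of this experiment are important.

First, given $B$, the honest data have the same joint law with $\mu'$ as with $\mu$. So the law of $Z$ given $B$ has density $\pi^{-|B|}\mathbf 1\{\text{all nodes in $B$ are active}\}$ with respect to its law when there is no attack. Hence
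\begin{equation} \label{eq_uniform}
\text{given $Z$, the set $B$ is uniform among the sets of at most $q$ active nodes.}
\end{equation}

Second, the forged samples carry no new information about $\mu$. Given $(B,Z)$, the block $\mu_j$ is therefore Gaussian, with covariance at most $I/D$ and mean
\begin{equation} \label{eq_posterior}
\hat\mu_j=\frac1{n_j+\eta^2}\sum_{\text{honest samples}}v_j,
\end{equation}
where $n_j$ is the number of honest samples with $v_j\ne0$.

For a point $\hat a\in\U$ computed from $Z$ and independent randomness, define the event
\[
\mathcal W:=\big\{|4\ip{\hat a_j}{\hat\mu_j}-1|\le\delta\text{ for all }j\big\},\qquad\delta:=\frac{\eta^2}{(2m+2)(N+1)}.
\]
As in tracing attacks \cite{DSSUV}, an accurate answer must be correlated with the data of some particular node. The next lemma shows that it must depend on many nodes, and is wrong unless the status of each of them is guessed correctly. The counting step is in the spirit of Odlyzko's bound for the number of sign vectors in a subspace \cite{Odlyzko}.

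\begin{lemma} \label{lem_committee}
Let $r\ge1$ and $\bar m\ge q$. Suppose that $Z$ has at most $\bar m$ active nodes. Suppose also that, for every set of fewer than $r$ nodes, there is a block $j$ in which all their samples have $v_j=0$. Then
\[
\Prob(\mathcal W\mid Z,\hat a)\le\Big(1-\frac q{2\bar m}\Big)^r.
\]
\end{lemma}
\begin{proof}
Let $G_{ij}$ be the sum of $4\ip{\hat a_j}{v_j}-1$ over the samples of node $i$ with $v_j\ne0$. This matrix is determined by $(Z,\hat a)$. Multiplying by $n_j+\eta^2\le N+1$ and using \eqref{eq_posterior}, we see that $\mathcal W$ implies
\begin{equation} \label{eq_system}
\Big|\sum_{i\notin B}G_{ij}-\eta^2\Big|\le\delta':=\frac{\eta^2}{2m+2}\qquad\text{for all }j.
\end{equation}
We may assume that some set satisfies \eqref{eq_system}. Then every column of $G$ has an entry of absolute value greater than $2\delta'$, because $(2m+1)\delta'<\eta^2$.

For $t=1,\ldots,r$ in turn, choose a block $j_t$ in which all samples of the nodes $i_1,\ldots,i_{t-1}$ vanish, and then a node $i_t$ with $|G_{i_tj_t}|>2\delta'$. The nodes in $I:=\{i_1,\ldots,i_r\}$ are distinct and active.

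Suppose that two different sets $B,B'$ satisfy \eqref{eq_system} and agree outside $I$. Let $t$ be the last index such that they differ at $i_t$. Column $j_t$ vanishes at $i_1,\ldots,i_{t-1}$, so the two sums in this column differ by exactly $|G_{i_tj_t}|>2\delta'$. This is impossible. Hence $B\mapsto B\setminus I$ is injective on the solutions of \eqref{eq_system}.

Let $m'$ be the number of active nodes, and let $\Sigma(h):=\sum_{i=0}^q\binom hi$. By \eqref{eq_uniform}, the probability of $\mathcal W$ is at most $\Sigma(m'-r)/\Sigma(m')$. A uniformly random subset of $\{1,\ldots,h\}$ of size at most $q':=\min\{q,h\}$ has mean size at least $q'/2$, since $\binom h{q'-i}\ge\binom hi$ for $i\le q'/2$. So it contains the element $h$ with probability at least $q'/(2h)$. Therefore $\Sigma(h-1)/\Sigma(h)\le1-q/(2\bar m)$ for $1\le h\le\bar m$. Multiplying $r$ such ratios gives the result.
\end{proof}

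We now combine this experiment with Theorem~\ref{thm_reduction}.

\begin{lemma} \label{lem_loss}
Given $J$, $p$, $\alpha>0$ and $\iota\in(0,1)$, there are integers $D$, $T\le C\log(JN)$ and $d\le(JN/\iota)^C$, and a loss $f$ on $\R^d$, with the following properties.
\begin{enumerate}
\item The loss is zero on inactive samples. For every $z$, the function $pf(\cdot;z)$ is $\alpha$-Lipschitz and $(C\alpha^2HT/\Delta)$-smooth. For every $\mu$, we have $F(0)-\inf F\le\Delta$.
\item For every method, there is a point $\hat a\in\U$ computed from its output such that
\[
\Prob\big(\mu\text{ is not regular, or }\|\nabla F(\hat w)\|\le c\alpha/H\big)\le\Prob(\mathcal W)+\iota.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take the least $T\ge1$ for which the bound in Theorem~\ref{thm_reduction} is at most $\delta/(16\sqrt J)$. Take the least $D$ such that $\zeta=8/\sqrt D$ satisfies \eqref{eq_zeta} and $J(11+64/\delta^2)/D\le\iota$. With $D_0=JD$, these choices give the stated bounds on $T$ and $d$. Define
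\[
f(w;(b,v)):=\frac bp\cdot\frac{\alpha\lambda}A\,\phi_{S(v)}(w/\lambda),\qquad\lambda:=\frac{A\Delta}{2\alpha T}.
\]
Then $F(w)=(\alpha\lambda/A)\Phi(w/\lambda)$, and part 1 follows from \eqref{eq_phi}.

Let $\hat a:=\hat a(\hat w/\lambda)$. Suppose that $\mu$ is regular and $\|\nabla F(\hat w)\|\le\alpha\kappa/A$. Lemma~\ref{lem_sets} and Theorem~\ref{thm_reduction} give $\dist(\hat a,V_\mu)\le\delta/(16\sqrt J)$. Hence $|4\ip{\hat a_j}{\mu_j}-1|\le\delta/2$ for every $j$.

Given $(B,Z)$, the point $\hat a$ is independent of $\mu$, so $\E\sum_j\ip{\hat a_j}{\mu_j-\hat\mu_j}^2\le J/D$. Thus $4|\ip{\hat a_j}{\mu_j-\hat\mu_j}|\le\delta/2$ for all $j$, except with probability $64J/(D\delta^2)$. These two bounds together imply $\mathcal W$. Finally, $\|\mu_j\|^2$ has mean $1$ and variance $2/D$, so $\mu$ fails to be regular with probability at most $11J/D$.
\end{proof}

\subsection{Main Result}
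All the ingredients of the lower bound are now in place.

\begin{theorem} \label{thm_main}
Let $1\le q<m/2$ and $1\le s\le m$. Consider case (a) or case (b), and suppose that \eqref{eq_regime} holds. Then there is a loss with the following property. For every method, there are a distribution satisfying the assumptions and an adversary such that
\[
\Prob\Big(\|\nabla F(\hat w)\|\le\frac{c\,\eps_s}{\log^{5/2}N}\Big)<e^{-3qs/m}.
\]
The adversary only replaces the datasets of a fixed set of at most $q$ nodes before training.
\end{theorem}
\begin{proof}
Set $p:=\eps_s^2/\sigma^2$ and $k:=psn$, so $k$ is the expected number of active samples in an honest committee. By \eqref{eq_regime}, we have $p\le1$ and $k\ge\max\{1,u\}$. In particular, $Np=km/s\ge\max\{k,q\}$. For large absolute constants $C_2$ and $C_3$, chosen in this order, let
\[
\iota:=\frac{e^{-3k}}{10m},\qquad\bar m:=\min\{m,\lceil C_2Np\log N\rceil\},\qquad r:=\Big\lceil\frac{8s\bar m}m\Big\rceil,
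\]
\[
K:=\lceil C_3k\log^2N\rceil,\qquad J:=\lceil K\eta^{-2K}\rceil.
\]
Then $\bar m\ge q$, $rnp\le8k$ and $r\le CC_2k\log N$.

\emph{The hypotheses of Lemma~\ref{lem_committee}.} Condition on $B$. The number of active nodes is stochastically at most $q+\mathrm{Bin}(N,p)$, and $\E\,2^{\mathrm{Bin}(N,p)}\le e^{Np}$. So if $\bar m<m$, this number exceeds $\bar m$ with probability at most $2^{q-\bar m}e^{Np}\le\iota$.

The numbers of active samples at different nodes are independent. Each is stochastically at most $1+\mathrm{Bin}(n,p)$; for a Byzantine node, this is seen by conditioning on the position of its first active sample. So the probability that some set of $\min\{r,m\}$ nodes holds more than $K$ active samples is at most $m^r2^{r-K}e^{rnp}\le\iota$.

If a set of nodes holds at most $K$ active samples, then the blocks independently vanish on all of them, each with probability at least $\eta^{2K}$. So the probability that some such set of $\min\{r,m\}$ nodes has no vanishing block is at most $m^r\exp(-J\eta^{2K})\le m^re^{-K}\le\iota$.

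Lemma~\ref{lem_committee} now gives $\Prob(\mathcal W)\le e^{-qr/(2\bar m)}+3\iota\le e^{-4u}+3\iota$. Since $1/m\le u\le k$,
\begin{equation} \label{eq_total}
\Prob(\mathcal W)+\iota\le e^{-3u}\Big(e^{-1/m}+\frac2{5m}\Big)<e^{-3u}.
\end{equation}

\emph{Scaling.} We apply Lemma~\ref{lem_loss} with $\alpha:=c_2\eps_s/\log^{3/2}N$, for a small absolute constant $c_2$. Here $T\le Ck\log^2N$, and so $H\le C\log N$. The gradients satisfy $\E\|\nabla f(w;z)\|^2\le\alpha^2/p\le\sigma^2$. For small $c_2$, each $pf(\cdot;z)$ is smooth with constant at most
\[
\frac{\eps_s^2k}{\Delta}=\begin{cases}L&\text{in case (a),}\\ \sqrt p\,L&\text{in case (b).}\end{cases}
\]
The loss is nonzero only with probability $p$. Hence Assumption~\ref{ass_smooth} holds in both cases, and Assumption~\ref{ass_mss} holds in case (b). The threshold in Lemma~\ref{lem_loss} is at least $c\eps_s/\log^{5/2}N$.

By \eqref{eq_total}, the event in part 2 of Lemma~\ref{lem_loss} has probability less than $e^{-3u}$. So its conditional probability is less than $e^{-3u}$ for some fixed pair $(\mu,B)$, and this $\mu$ must be regular. Given this pair, the honest data are i.i.d.~from $\Omega_\mu$, and the attack is an admissible adversary.
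\end{proof}

\begin{remark}
The loss above has dimension $d\le\exp(Ck\log^2N)$, where $k\le L\Delta/\eps_s^2$. The attack uses the honest datasets, but does not need to know $\mu$ or the method. The lower bound also applies to stronger adversaries, such as those of \cite{RS}, whose set $B$ may change over time. Corollary~\ref{cor_upper} does need $B$ to be fixed.
\end{remark}

\subsection{Candidate Selection}
One might hope to avoid Theorem~\ref{thm_main} by returning several models and choosing among them later. This requires as many models as simply trying one committee after another.

\begin{corollary} \label{cor_list}
Suppose that $1\le s\le\lceil m/4\rceil$ and \eqref{eq_regime} holds. Consider methods which return a list of points, and which must succeed with probability at least $1/2$ for all problems and adversaries. A list of length $\lceil e^{3u}\rceil$ suffices to include a point with gradient norm at most $C\eps_s\sqrt{\log m}$. A list of length greater than $e^{3u}/2$ is needed to include a point with gradient norm at most $c\eps_s/\log^{5/2}N$.
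\end{corollary}
\begin{proof}
For the first claim, run Algorithm~\ref{alg} with independent committees. One of them is honest with probability at least $1-1/e$, and the first honest one succeeds with probability at least $1-1/(2m)\ge5/6$. For the second claim, apply Theorem~\ref{thm_main} to the method which returns a uniformly random element of the list.
\end{proof}

\section{Convergence Rate} \label{sec_rate}
The upper and lower bounds together determine the minimax rate.

\begin{corollary} \label{cor_rate}
If $1\le s\le\lceil m/4\rceil$ and \eqref{eq_regime} holds, then
\[
\frac{c\,\eps_s}{\log^{5/2}N}\le\eps^*\big(e^{-3qs/m}\big)\le C\eps_s\sqrt{\log m}.
\]
In particular, suppose that $3q/m\le\beta\le1/2$ and $\beta mn/q\ge6\max\{L\Delta/\sigma^2,\ \sigma^4/(L\Delta)^2\}$. Then, in cases (a) and (b) respectively,
\[
\eps^*(1-\beta)=\tilde\Theta\bigg(\Big(\frac{L\Delta\sigma^2q}{\beta mn}\Big)^{1/4}\bigg)\qquad\text{and}\qquad
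\eps^*(1-\beta)=\tilde\Theta\bigg(\Big(\frac{L\Delta\sigma q}{\beta mn}\Big)^{1/3}\bigg).
\]
\end{corollary}
\begin{proof}
The first statement combines Corollary~\ref{cor_upper} and Theorem~\ref{thm_main}. For the second, let $s:=\lfloor\frac m{3q}\log\frac1{1-\beta}\rfloor$. Then $1\le s\le m/4$, and both $s$ and $s+1$ lie between $\beta m/(6q)$ and $\beta m/q$. Both therefore have $u\le1$ and satisfy \eqref{eq_regime}. Since $e^{-3q(s+1)/m}<1-\beta\le e^{-3qs/m}$, we apply Corollary~\ref{cor_upper} with $s$ and Theorem~\ref{thm_main} with $s+1$.
\end{proof}

So the effective sample size is $\beta mn/q$ rather than $mn$. For example, suppose that one percent of the nodes may be Byzantine and we ask for $90\%$ confidence. Then in case (a) the optimal error is $n^{-1/4}$ up to logarithmic factors, even if $m$ is an arbitrarily large fixed power of $n$.

A committee cannot have fewer than one member, so Algorithm~\ref{alg} has nothing to offer for failure probabilities below $q/m$. We finish by showing that at this point polynomial rates are lost for every method.

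\begin{theorem} \label{thm_threshold}
Let $1\le q<m/2$.
\begin{enumerate}
\item There is a loss in dimension $d\le N^C$, with every $f(\cdot;z)$ being $\sigma$-Lipschitz and $L$-smooth, such that the following holds. For every method, there are a distribution with $F(0)-\inf F\le\Delta$ and an adversary for which, with probability at least $q/(3m)$,
\[
\|\nabla F(\hat w)\|>\frac{c}{(\log\log(6N))^{3/2}}\min\Big\{\sigma,\sqrt{\frac{L\Delta}{\log N}}\Big\}.
\]
\item Under Assumption~\ref{ass_smooth}, there is a method which satisfies, against every adversary,
\[
\E\|\nabla F(\hat w)\|\le C\sqrt{\frac{L\Delta}{\log(2n)}}+\frac{Cm}{m-2q}\cdot\frac{\sigma}{n^{1/5}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, apply Lemma~\ref{lem_loss} with $p=J=1$ and $\iota=1/(6m)$. Then $T\le C\log N$, and we take $\alpha=c\min\{\sigma,\sqrt{L\Delta/(HT)}\}$. The hypotheses of Lemma~\ref{lem_committee} always hold for $r=1$ and $\bar m=m$. Hence $\Prob(\mathcal W)+\iota\le1-q/(2m)+1/(6m)\le1-q/(3m)$. We fix $(\mu,B)$ by averaging, as before.

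For part 2, let $K:=\lceil\frac14\log_2(2n)\rceil$. Each node runs $K$ steps of SGD from $0$, with learning rate $1/L$ and disjoint minibatches of size $\lfloor n/K\rfloor$, and reports its iterates. We measure the distance between two paths by the largest distance between corresponding iterates. The server selects the report with the smallest ball around it that contains more than half of the reports. From this path it returns the iterate $w_k$, $0\le k<K$, which minimizes $\|w_{k+1}-w_k\|$.

Let $(w_k^*)$ be the path of exact gradient descent on $F$. By the descent lemma, $\min_{k<K}\|\nabla F(w_k^*)\|\le\sqrt{2L\Delta/K}$. A gradient step is $2$-Lipschitz. So the path of an honest node $i$ is at a distance $e_i$ from $(w^*_k)$ which satisfies
\[
L\,\E e_i\le2^K\sigma\sqrt{2K/n}\le C\sigma n^{-1/5}.
\]
Let $e$ be the $(\lfloor m/2\rfloor+1)$-th smallest of the honest errors $e_i$. At least $(m-2q)/2$ of these errors are $e$ or larger, so $e\le\frac2{m-2q}\sum_ie_i$. Some report has a majority within distance $2e$, and any two majorities intersect. Hence the selected path is within $3e$ of $(w_k^*)$. As $L\|w_{k+1}^*-w_k^*\|=\|\nabla F(w_k^*)\|$, we conclude that $\|\nabla F(\hat w)\|\le\sqrt{2L\Delta/K}+15Le$.
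\end{proof}

\begin{remark}
Fix $m$, $q$, $L$, $\Delta$ and $\sigma$. Theorem~\ref{thm_threshold} shows that the minimax \emph{expected} gradient norm is $(\log n)^{-1/2+o(1)}$. The same holds for $\eps^*(1-\beta)$ for any fixed $0<\beta<q/(3m)$. So polynomial rates in expectation, such as those for the empirical risk in \cite{RS} and for fresh samples in \cite{KHJ,Allouah}, have no dimension-free analogue in our model, even when $q=1$.
\end{remark}

\section{Conclusion} \label{sec_conclusion}
We have determined, up to logarithmic factors, the best dimension-free guarantee for nonconvex learning against Byzantine nodes that know the data. The server can use only as much data as it can afford to trust outright, and in the worst case no aggregation function or communication protocol substantially improves on a random committee. Any guarantee of linear speedup must therefore rely on something more, such as bounded dimension, further structure in the loss, or data that is kept secret from the adversary.

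Three questions remain open. We do not know whether Theorem~\ref{thm_main} holds in polynomial dimension. We do not know whether its exponent $1/3$ persists when every individual loss is $L$-smooth and $\sigma$-Lipschitz. Finally, we have located the failure probability at which polynomial rates are lost only to within a constant factor of $q/m$.

\end{document}
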